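# Compression Stops at Second Order: Escaping Degenerate Saddle Points Takes $d^3$ Bits per Worker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication is often the main cost of distributed optimization. Avdiukhin and Yaroslavtsev showed that compressed SGD finds a second-order stationary point with communication per worker nearly linear in the dimension $d$. We show that no method can extend this result by one more order. Finding an $\varepsilon$-third-order stationary point with $W$ workers takes $\Omega(\min\{W,\varepsilon^{-2/3}\}\,d^3)$ bits, once $W$ exceeds an absolute constant. The bound holds for arbitrary randomized interactive protocols, with smooth local functions and unlimited local computation. For local optimality of any order $p\ge3$ the bound is $\Omega(d^p)$ per worker, and the dependence on $d$ is tight. The proof also improves the pass–memory lower bound of Dudeja and Hsu for tensor PCA by a factor of the dimension, when the sample size is a constant multiple of the statistical threshold.

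## 1 Introduction

In distributed training, each of $W$ workers holds a function $f_i:\mathbb R^d\to\mathbb R$, and together they minimize the average $f$. The workers compute in parallel, so the running time is often governed by the number of bits they exchange. Gradient compression reduces this number by sending a short approximation of each gradient.

For nonconvex $f$, guarantees are local. The weakest one is a small gradient, which defines a first-order stationary point (FOSP). A second-order stationary point (SOSP) also has no direction of large negative curvature. Avdiukhin and Yaroslavtsev (2021) proved that compressed SGD reaches an $\varepsilon$-SOSP. When stochastic gradients are Lipschitz, each worker communicates $\tilde O(d\varepsilon^{-3.25})$ coordinates. So the step from first to second order keeps the communication nearly linear in $d$.

An SOSP can still be a saddle point, as the origin is for $x_1x_2x_3$. Anandkumar and Ge (2016) showed how to escape such degenerate saddles using third derivatives, and proved that fourth-order local minima are NP-hard to find. Neither fact determines the communication. An escape direction is a single vector, and compressed SGD finds negative curvature without ever sending a Hessian. One could hope that higher derivatives need not be sent either.

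In this paper we show that this hope fails. For orders $1,2,3,4,\dots$ of local optimality, the communication scales as $d,\ d,\ d^3,\ d^4,\dots$, up to logarithmic factors in the first two.

### 1.1 Related Work

**Escaping saddle points.** Jin et al. (2021) show that perturbed gradient descent finds an $\varepsilon$-SOSP in $\tilde O(\varepsilon^{-2})$ steps. Avdiukhin and Yaroslavtsev (2021) add compression, and Chen, Li and Chi (2023) treat general compressors with heterogeneous workers. The third-order guarantee of Anandkumar and Ge (2016) has thresholds that depend polynomially on $d$. Cartis, Gould and Toint (2018a,b) define optimality of any order by the decrease available in a small ball, and bound the number of derivative evaluations. Our upper bounds are a quantized version of their trust-region approach.

**Communication lower bounds.** Alistarh and Korhonen (2020) prove bounds nearly linear in $d$ for convex problems, and use set disjointness to bound global nonconvex minimization. Huang et al. (2022) bound the number of rounds needed to reach an FOSP, for zero-respecting algorithms with a black-box compressor.

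The closest work is that of Dudeja and Hsu (2022) on the tensor PCA model of Montanari and Richard (2014). Using communication bounds related to those of Braverman et al. (2016), they study recovery of an asymmetric spike in $(\mathbb R^n)^{\otimes p}$. They show that the product of total signal-to-noise ratio, passes and memory must be at least about $n^p$. Our application needs the spike to exceed the noise in injective norm, so the total signal-to-noise ratio is at least of order $n$. Their bound is then at most of order $n^{p-1}$. We obtain $n^p$.

**Techniques.** Our decomposition lemma is in the spirit of density-restoring partitions (Göös, Pitassi and Watson, 2017) and of the mixture decompositions of Eldan (2018). Wang (2026) splits a bounded Gaussian density into flats and subgaussian parts with a fixed constant. We need a constant arbitrarily close to $1$, and subspaces that respect the tensor structure. Ben Arous, Gheissari and Jagannath (2020) use a free-energy barrier against Langevin dynamics for tensor PCA; we find such a barrier for protocols. We pass to many workers using the entropy power inequality, as is done for the Gaussian CEO problem (Oohama, 1998).

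### 1.2 Our Contributions

Our main result is a lower bound for third-order stationary points (TOSP).

**Theorem 1.1 (Informal, Theorems 3.3 and 3.5).** *Let the local functions and their first three derivatives be Lipschitz, and let $C\le W\le\varepsilon^{-2/3}$ for an absolute constant $C$. Then finding an $\varepsilon$-TOSP requires $\Omega(d^3)$ bits per worker on average. Conversely, $d^3\,\mathrm{poly}(1/\varepsilon)$ bits per worker suffice.*

In particular, SGD with any compressor that sends $\tilde O(d)$ bits per iteration needs $\tilde\Omega(d^2)$ iterations. Error feedback, momentum and local steps cannot change this. The same holds at higher orders.

**Theorem 1.2 (Informal, Theorems 3.4 and 3.5).** *Fix $p\ge3$, a small radius $\delta$, and a large enough number of workers. Finding a point at which no step of length at most $\delta$ lowers $f$ by more than $\delta^{p+1}$ takes $\Theta(d^p)$ bits.*

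Section 3.3 sketches the argument. The complete proofs are in Appendices A–C.

## 2 Preliminaries

**Function Properties.** We identify a tensor $A$ with its multilinear form. Its injective norm $\|A\|_{\rm inj}$ is the maximum of $A(x_1,\dots,x_p)$ over unit vectors. The Euclidean (Frobenius) norm is $\|A\|$. Derivatives are measured in the injective norm. We minimize $f=\frac1W\sum_i f_i$.

**Assumption A$_p$.** *For each $i$, the maps $f_i,\nabla f_i,\dots,\nabla^pf_i$ are $1$-Lipschitz, and $f_i(0)-\inf f_i\le1$.*

For $p\ge2$ this is a special case of the setting of Avdiukhin and Yaroslavtsev, with exact gradients and $L=\rho=f_{\max}=1$. Here $f_{\max}$ bounds the initial suboptimality, as in their Appendix B.

**Communication.** Worker $i$ knows $f_i$ completely. The workers share randomness and write bits on a public blackboard. The blackboard and the shared randomness determine who speaks next and what the output is. The cost is the worst-case total number of bits. This model includes a coordinator whose broadcasts are free.

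A protocol *finds* a point of a given kind if it outputs one with probability at least $1/3$ on every admissible input. This covers methods for which half of the iterates are good, since one can output a random iterate.

**Stationary Points.** A point $x$ is an $\varepsilon$-SOSP if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt\varepsilon$. The third-order condition of Anandkumar and Ge also asks that the third derivative vanish along flat directions. We use a version with dimension-free thresholds.

**Definition 2.1.** An $\varepsilon$-SOSP $x$ is an *$\varepsilon$-TOSP* if $|\nabla^3f(x)(u,u,u)|\le40\varepsilon^{1/3}$ for every unit vector $u$ with $u^\top\nabla^2f(x)u\le\varepsilon^{2/3}$.

For general orders we use function values, following Cartis, Gould and Toint.

**Definition 2.2.** A point $x$ is a *$(\delta,\eta)$-local minimum* if $f(x+h)\ge f(x)-\eta$ whenever $\|h\|\le\delta$.

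Order $p$ corresponds to $\eta=\Theta(\delta^{p+1})$. For example, by Taylor's theorem a $\delta^2$-SOSP is a $(\delta,2\delta^3)$-local minimum. Both definitions treat very small curvature as zero, so they also reject very shallow strict local minima.

## 3 Hard Instance and Analysis

**Hard instance.** Let $v_1,\dots,v_p\sim\mathcal N(0,I_n/n)$ be independent, and let $w=v_1\otimes\dots\otimes v_p$. Each of $N$ players receives
$$Y_i=G_i+\Lambda\sqrt{n/N}\;w, \tag{1}$$
where the tensors $G_i\in(\mathbb R^n)^{\otimes p}$ have independent standard Gaussian entries. For a large constant $\Lambda$, the spike $w$ dominates $\sum_iY_i$ in injective norm. Near the origin, the local objective is a combination of $\|x\|^{p+1}$ and $Y_i(x_1,\dots,x_p)$. The origin is then an exact SOSP, and escaping from it requires correlation with some $v_j$.

### 3.1 Recovering the Spike

**Theorem 3.1.** *For every $p\ge3$ there is $C_p$ with the following property. For all $\Lambda\ge1$ and $\alpha\in(0,1]$ there is $c>0$ such that, if $C_p\Lambda^2\le N\le e^{cn}$, every protocol that communicates at most $cNn^p$ bits on input (1) and outputs vectors $z_1,\dots,z_p$ of norm at most $1$ satisfies*
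$$\Pr\big[\max_j|\langle z_j,v_j\rangle|>\alpha\big]\le1/4 .$$

So the average player must send a constant number of bits per entry of its tensor. A streaming algorithm gives a protocol in which each player writes down the memory state once per pass.

**Corollary 3.2.** *Under the same conditions, a streaming algorithm over $Y_1,\dots,Y_N$ that achieves correlation above $\alpha$ with probability above $1/4$ has (passes) $\times$ (bits of memory) $\ge cn^p$.*

### 3.2 Finding an $\varepsilon$-TOSP and Higher-Order Local Minima

**Theorem 3.3 (Third order).** *There are absolute constants $C,c>0$ such that, if $W\ge C$, $\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$, then finding an $\varepsilon$-TOSP under Assumption A$_3$ requires $c\min\{W,\varepsilon^{-2/3}\}\,d^3$ bits.*

**Theorem 3.4 (Order $p$).** *For all $p\ge3$ and $R\ge1$ there are $C=C(p)$ and $c=c(p,R)>0$ with the following property. If $W\ge CR^{2p}$, $R\delta\le1/C$ and $d\ge c^{-1}\log(1/\delta)$, then finding a $(\delta,R\delta^{p+1})$-local minimum under Assumption A$_p$ requires $c\min\{W,\delta^{-2}\}\,d^p$ bits.*

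The dependence on $d$ in both theorems is optimal.

**Theorem 3.5 (Upper bounds).** *Let $p\ge3$ and $\delta\le1/2$. Under Assumption A$_p$, a deterministic protocol finds a $(\delta,\delta^{p+1})$-local minimum with $O_p(d^p\delta^{-(p+1)}\log\frac1\delta)$ bits per worker. Under Assumption A$_3$, for small $\varepsilon$, a deterministic protocol finds an $\varepsilon$-TOSP with $O((d^3\varepsilon^{-4/3}+d\varepsilon^{-2})\log\frac1\varepsilon)$ bits per worker.*

Theorem 3.4 also shows that the guarantee of compressed SGD cannot be improved even by a large constant factor. That method gives a $(\delta,2\delta^3)$-local minimum with communication nearly linear in $d$. Taking $p=3$ and $R=1/(C\delta)$ gives the following.

**Corollary 3.6.** *There is an absolute constant $C$ such that, for every fixed $\delta\le1/C$ and $W\ge C\delta^{-6}$, finding a $(\delta,\delta^3/C)$-local minimum under Assumption A$_3$ takes $\Theta(d^3)$ bits.*

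**Table 1.** Communication per worker as a function of $d$, for fixed small accuracy and a fixed, large enough number of workers.

| Guarantee | Communication | Source |
|---|---|---|
| $\varepsilon$-FOSP | $\tilde O(d)$ | Avdiukhin and Yaroslavtsev (2021) |
| $\varepsilon$-SOSP | $\tilde O(d)$ | Avdiukhin and Yaroslavtsev (2021) |
| $\varepsilon$-TOSP | $\Theta(d^3)$ | Theorems 3.3 and 3.5 |
| $(\delta,\delta^{p+1})$-local minimum, $p\ge3$ | $\Theta(d^p)$ | Theorems 3.4 and 3.5 |

The first two rows count coordinates, but they also hold for bits. For fixed $\varepsilon$, perturbed gradient descent makes $\mathrm{polylog}(d)$ steps. Each step at most doubles earlier rounding errors, so $\mathrm{polylog}(d)$ bits per coordinate suffice.

### 3.3 Proof Sketch

The main task is Theorem 3.1. We merge the players into a constant number $k$ of groups and let $X_g$ be the normalized sum in group $g$. The spike in each $X_g$ is weak. By the entropy power inequality, a protocol with $cNn^p$ bits reveals only $O(cn^p)$ bits of information about each $X_g$.

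After every bit, we decompose what the transcript says about $X_g$ into *regular* measures and sample one of them. Its mean $m_g$ serves as the current estimate of $X_g$. We measure progress by $h_g=\langle m_g,w\rangle/\sqrt n$, which starts at $0$. For a small constant $\kappa$, two facts hold at every step, except with exponentially small probability.

1. *No jumps.* If all other groups have progress at most $\kappa$, then $h_g\le k\kappa$. This holds because a single group has a weak signal.
2. *Barrier.* The largest progress does not lie in $(\kappa,k\kappa]$.

Only one group speaks at a time, so the progress never exceeds $\kappa$.

The barrier is where $p\ge3$ enters. Progress of order $\tau^2$ requires some $v_j$ to have a component of length about $\tau$ in a small subspace selected by the protocol. Without the spike, this has probability $e^{-\Omega(\tau^2n)}$. We show that the spike raises the probability by a factor of only $e^{O(\tau^3n)}$, because the terms of order $\tau^2$ in the likelihood ratio cancel. For matrices, one term of order $\tau^2$ survives, and the power method exploits it.

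## 4 Conclusion

Second-order stationarity is the highest order of local optimality that can be reached with nearly linear communication. At every higher order, sending the full derivative tensor is optimal in its dependence on $d$.

Two questions remain. Our lower bound needs a large constant number of workers, and we do not know whether it holds for two. Also, the upper and lower bounds per worker differ by a polynomial in the accuracy. The hard instance has a single degenerate saddle to escape, and we do not know whether the costs of many such saddles add up.

## Appendix A. Upper Bounds

**Proof of Theorem 3.5.** Start at $x=0$. In each round, worker $i$ forms the degree-$p$ Taylor polynomial of $h\mapsto f_i(x+h)-f_i(x)$. It lies in a space of dimension at most $pd^p$ and has supremum norm at most $2$ on $\{\|h\|\le\delta\}$. By the volume bound for nets, it can be sent to accuracy $\delta^{p+1}/16$ in this norm using $O_p(d^p\log\frac1\delta)$ bits.

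The Taylor remainder is at most $\delta^{p+1}/24$. So the average $P$ of the messages satisfies
$$|f(x+h)-f(x)-P(h)|\le\delta^{p+1}/8\qquad(\|h\|\le\delta).$$
Let $h$ minimize $P$ on the ball. If $P(h)\ge-\delta^{p+1}/2$, then $x$ is a $(\delta,\delta^{p+1})$-local minimum and we stop. Otherwise we move to $x+h$, which lowers $f$ by at least $\frac38\delta^{p+1}$. Hence there are $O(\delta^{-(p+1)})$ rounds.

For the second claim, take $p=3$ and $\delta=\varepsilon^{1/3}$. Before each round, run gradient descent with unit steps and gradients rounded to accuracy $\varepsilon/4$, until the rounded gradient has norm at most $3\varepsilon/4$. Each step costs $O(d\log\frac1\varepsilon)$ bits per worker and lowers $f$ by $\Omega(\varepsilon^2)$. The output is a $(\delta,\delta^4)$-local minimum with $\|\nabla f\|\le\varepsilon$.

Fix a unit vector $u$, and let $g_1,g_2,g_3$ be the first three derivatives of $f$ along $u$ at the output. For $|t|\le\delta$,
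$$g_1t+g_2t^2/2+g_3t^3/6\ge-\tfrac{25}{24}\delta^4 .$$
Adding the cases $t=\pm\delta$ gives $g_2\ge-3\delta^2$, which is at least $-\sqrt\varepsilon$ for small $\varepsilon$. If $g_2\le\delta^2$, the odd part $o(t)=g_1t+g_3t^3/6$ satisfies $|o(t)|\le\frac{37}{24}\delta^4$. Since $o(\delta)-2o(\delta/2)=g_3\delta^3/8$, we get $|g_3|\le37\delta$. $\square$

## Appendix B. Recovering the Spike

### B.1 Notation and Tools

Let $\gamma$ be the standard Gaussian measure on $(\mathbb R^n)^{\otimes p}$. We write $A\times_je$ for the contraction of $A$ with the vector $e$ in position $j$.

For a partition $\mathcal P$ of $[p]$, let $\|A\|_{\mathcal P}$ be the maximum of $\langle A,\bigotimes_{I\in\mathcal P}x_I\rangle$ over unit tensors $x_I\in(\mathbb R^n)^{\otimes I}$. One block gives $\|A\|$, and $p$ blocks give $\|A\|_{\rm inj}$. A unit tensor of order $q$ is the sum of its $n^{q-1}$ fibers. These have rank one, and their norms sum to at most $n^{(q-1)/2}$. Therefore, for tensors of any order $p$,
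$$\|A\|_{\mathcal P}\le n^{(p-|\mathcal P|)/2}\|A\|_{\rm inj}. \tag{2}$$

Let $K$ be the compact convex set of tensors satisfying
$$\|A\|_{\rm inj}\le C_0\sqrt n,\qquad \|A\|_{\{I,I^c\}}\le C_0n^{(p-2)/2}\ \text{ whenever }2\le|I|\le p-2 .$$
By the usual net argument, we can fix $C_0=C_0(p)\ge2$ so that $\gamma(\frac12K)\ge1-e^{-n}$. Adding a rank-one tensor of norm at most $\sqrt n$ to a point of $\frac12K$ gives a point of $K$.

Besides Gaussian concentration, we use two published results.

- **Latała (2006).** For independent standard Gaussian vectors $g_1,\dots,g_p$ and $q\ge2$,
$$(\mathbb E|A(g_1,\dots,g_p)|^q)^{1/q}\le C(p)\sum_{\mathcal P}q^{|\mathcal P|/2}\|A\|_{\mathcal P}.$$
- **Shannon–Stam inequality (Stam, 1959).** For independent random vectors $Z_1,\dots,Z_M$ with densities and finite second moments, the differential entropy of $M^{-1/2}\sum_iZ_i$ is at least the average of the entropies of the $Z_i$.

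### B.2 Decomposition into Regular Measures

Fix $\beta\in(0,1)$ and put $B=\beta^5n^p/2$. For a tuple $U=(U_1,\dots,U_p)$ of subspaces of $\mathbb R^n$, let $\dim U=\sum_j\dim U_j$. Let $Q_U$ be the orthogonal projection onto $U_1^\perp\otimes\dots\otimes U_p^\perp$.

**Definition B.1.** A probability measure $\nu$ with mean $m\in K$ is *regular* if there is a tuple $U$ such that:

- (R1) $\dim U\le\beta^2n$;
- (R2) $\|(Q_Um)\times_je\|\le2\beta n^{(p-1)/2}$ for all $j$ and all unit vectors $e$;
- (R3) $\mathbb E_\nu e^{\langle X,H\rangle}\le\exp\big(\langle m,H\rangle+\frac12\|Q_UH\|^2+\frac\beta2\|H\|^2\big)$ for all tensors $H$.

The measure $\gamma$ is regular, with $m=0$ and $U=0$.

**Lemma B.2 (Decomposition).** *Let $\phi$ be measurable, take values in $[0,1]$, and vanish outside $K$. Then $\phi\gamma$ is a countable nonnegative combination of regular measures, plus a nonnegative remainder of mass less than $e^{-B}$.*

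**Proof.** We first show that if $\int\phi\,d\gamma\ge e^{-B}$, then $\phi\gamma$ dominates a positive multiple of a regular measure. Put $\Sigma_U=Q_U+\beta(I-Q_U)$, and maximize
$$\Psi(U,\mu)=\log\int\phi\,d\mathcal N(\mu,\Sigma_U)-\frac\beta2\|Q_U\mu\|^2-\frac{\beta^3}2n^{p-1}\dim U$$
over tuples $U$ and tensors $\mu$. The tuples form a finite union of compact manifolds, $\Psi$ is continuous, and $\Psi\to-\infty$ uniformly as $\|\mu\|\to\infty$. So a maximizer $(U,\mu)$ exists. Write $Q=Q_U$ and $\Sigma=\Sigma_U$.

Let $\nu$ be the probability measure proportional to $\phi\cdot\mathcal N(\mu,\Sigma)$. The density of $\mathcal N(\mu,\Sigma)$ with respect to $\gamma$ is bounded on $K$, so $\phi\gamma$ dominates a positive multiple of $\nu$.

*Property (R1).* We have $\Psi(U,\mu)\ge\Psi(0,0)\ge-B$, and the first two terms of $\Psi$ are nonpositive. Hence $\dim U\le\beta^2n$.

*Property (R3).* Completing the square gives
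$$\mathbb E_\nu e^{\langle X,H\rangle}=e^{\langle\mu,H\rangle+\langle H,\Sigma H\rangle/2}\;\frac{\int\phi\,d\mathcal N(\mu+\Sigma H,\Sigma)}{\int\phi\,d\mathcal N(\mu,\Sigma)} .$$
Since $Q\Sigma=Q$, maximality bounds the fraction by $\exp(\beta\langle Q\mu,H\rangle+\frac\beta2\|QH\|^2)$. Also $\langle H,\Sigma H\rangle+\beta\|QH\|^2=\|QH\|^2+\beta\|H\|^2$. This proves (R3) with $m=\mu+\beta Q\mu$. The two sides of (R3) agree at $H=0$, so their gradients agree there too. Thus $m$ is the mean of $\nu$, and $m\in K$ by convexity.

*Property (R2).* It suffices to consider a unit vector $e\perp U_j$. Let $U'$ be obtained by adding $e$ to $U_j$, and write $Q'=Q_{U'}$. Then $\Sigma-\Sigma_{U'}=(1-\beta)(Q-Q')$. So $\mathcal N(\mu,\Sigma)$ is a mixture of measures $\mathcal N(\mu',\Sigma_{U'})$ with $Q'\mu'=Q'\mu$. For one of them, the integral of $\phi$ is at least $\int\phi\,d\mathcal N(\mu,\Sigma)$. Maximality then gives
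$$\|(Q\mu)\times_je\|^2=\|Q\mu\|^2-\|Q'\mu\|^2\le\beta^2n^{p-1}.$$
Since $Qm=(1+\beta)Q\mu$, (R2) follows.

Now subtract multiples of regular measures from $\phi\gamma$ one at a time, keeping the difference nonnegative. Each time, remove at least half of the supremum of the removable masses. The removed masses are summable, so the limit dominates no positive multiple of a regular measure. By the first part, its mass is less than $e^{-B}$. $\square$

**Lemma B.3 (Tails).** *There is $C_1=C_1(p)$ such that the following holds for all $n\ge n_0(p,\beta)$. Let $m$ and $U$ belong to a fixed regular measure, let $U'_j\supseteq U_j$ for all $j$, and let $s\in[\beta,1]$. Then each of the bounds*
$$|\langle m,w\rangle|\le C_1s^2\sqrt n,\qquad |\langle Q_{U'}m,w\rangle|\le C_1(\beta+s^3)\sqrt n$$
*holds with probability at least $1-e^{-s^2n}$ over $v=(v_1,\dots,v_p)$.*

**Proof.** Put $|A|_{\mathcal P}=n^{(|\mathcal P|-p-1)/2}\|A\|_{\mathcal P}$. Apply Latała's bound with $q=s^2n$, followed by Markov's inequality. With probability at least $1-e^{-s^2n}$,
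$$|\langle A,w\rangle|\le eC(p)\sqrt n\sum_{\mathcal P}s^{|\mathcal P|}|A|_{\mathcal P}.$$
By (2), $|m|_{\mathcal P}\le C_0$ for every $\mathcal P$.

For one block we need more. By (R2), $\|Q_Um\|^2\le4\beta^2n^p$. Summing over orthonormal bases of the $U_j$ and using (R1) and (2),
$$\|m-Q_Um\|^2\le\sum_j\sum_e\|m\times_je\|^2\le\beta^2n\cdot C_0^2n^{p-1}.$$
So $|m|_{\mathcal P}\le(2+C_0)\beta$ for one block. This proves the first bound.

A tensor product of orthogonal projections does not increase any partition norm, and $Q_{U'}m=Q_{U'}Q_Um$. For two blocks, $|Q_Um|_{\mathcal P}$ is at most $2\beta$ if one block is a singleton, by (R2). Otherwise it is at most $C_0n^{-1/2}\le\beta$, because $m\in K$. This proves the second bound. $\square$

We enlarge $C_1$ so that $C_1\ge2^pC_0$.

### B.3 States of a Protocol

**Choice of parameters.** Set
$$\lambda_0=\frac1{3C_1},\qquad C_p=\frac4{\lambda_0^2},\qquad k=\Big\lceil\frac{2\Lambda^2}{\lambda_0^2}\Big\rceil,\qquad \beta=\tau^4,\qquad \kappa=\frac{\tau^2}{4k^2}.$$
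Here $\tau\le\alpha/2$ is small enough in terms of $p$ and $k$. In the rest of this appendix, $C$ and $C'$ denote constants depending only on $p$ and $k$. The constant $c$ of Theorem 3.1 is chosen last. Since $2\le N\le e^{cn}$, a small $c$ makes $n$ as large as we need. We call a probability *negligible* if it is at most $e^{-c'n}$ for large $n$, where $c'>0$ depends only on $p,k,\tau$.

Let $\mathcal G$ be the event that $|\|v_j\|^2-1|\le\beta$ for all $j$. Its complement has negligible probability. On $\mathcal G$ we have $\|w\|^2\le2^p\le1/\lambda_0$.

**Groups.** By averaging, we may assume that the protocol is deterministic. Pad it to a fixed length $T\le cNn^p$, and let $\pi_t$ be its first $t$ bits. Add silent players with inputs of the form (1), so that there are $k$ groups of size $M=\lceil N/k\rceil$. For a group $g$, let $X_g=M^{-1/2}\sum_{i\in g}Y_i$. Given $v$, the $X_g$ are independent with law
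$$\gamma_w=\mathcal N(\lambda\sqrt n\,w,\,I),\qquad \lambda=\Lambda\sqrt{M/N}\in[\lambda_0/2,\lambda_0].$$

Given $X=(X_g)_g$, the inputs of different groups are independent, and their law does not depend on the spike. The inputs that produce a prefix $\pi$ form a product set. Therefore
$$\Pr[\pi_t=\pi\mid X,v]=\prod_gq_{\pi,g}(X_g),$$
where $q_{\pi,g}(X_g)$ is the conditional probability that the inputs of group $g$ are consistent with $\pi$. This function changes only when a member of $g$ speaks.

Let $\mathbb P$ be the true law. Let $\mathbb P_0$ be the law under which $Y_i=G_i$ and $v$ is drawn independently.

**Labels.** Labels are used only in the analysis. Initially every group has label $\gamma$. Suppose that a member of $g$ has just spoken, and write $q=q_{\pi_t,g}$ and $\bar q=\int q\,d\gamma$. Applying Lemma B.2 after division by $e^{B/2}\bar q$, we get
$$q\cdot\mathbf 1_K\cdot\mathbf 1\{q\le e^{B/2}\bar q\}=\sum_l\phi_l+\phi_{\rm rem},\qquad\int\phi_{\rm rem}\,d\gamma\le e^{-B/2}\bar q .$$
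Here each $\phi_l\gamma$ is a multiple of a regular measure. We fix one such decomposition for each prefix. Group $g$ now draws the new label $l$ with probability $\phi_l(X_g)/q(X_g)$, and the label "fail" with the remaining probability. The other groups keep their labels.

The *state* $\omega_t$ consists of $\pi_t$ and the current labels. It is *valid* if no current label is "fail". A valid state gives each group a regular measure $\nu_g$, with mean $m_g$ and tuple $U_g=(U_{g,1},\dots,U_{g,p})$. Write $Q_g=Q_{U_g}$ and
$$h_g=\langle m_g,w\rangle/\sqrt n .$$

Given $X$, a valid state has probability $\prod_g\phi_g(X_g)$. Here $\phi_g$ is the function of the current label of $g$, and $\phi_g=1$ if $g$ has not spoken. So under $\mathbb P_0$, given a valid state, $X_g$ has law $\nu_g$ and $v$ has its prior law. The likelihood ratio of $(\omega_t,v)$ between $\mathbb P$ and $\mathbb P_0$ is
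$$\ell=\prod_g\mathbb E_{\nu_g}\exp\big(\lambda\sqrt n\langle X_g,w\rangle-\lambda^2n\|w\|^2/2\big).$$
By (R3), on $\mathcal G$,
$$\frac1n\log\ell\le\lambda\sum_gh_g-\frac{\lambda^2}2\sum_g\big(\|w\|^2-\|Q_gw\|^2\big)+\lambda k\beta. \tag{3}$$
Since $k\beta\le\kappa$, this implies
$$\ell\le\exp\Big(\lambda n\Big(\kappa+\sum_gh_g\Big)\Big). \tag{4}$$

**Lemma B.4 (Validity).** *If $c$ is small enough, then with $\mathbb P$-probability at least $7/8$ the event $\mathcal G$ holds and all of $\omega_0,\dots,\omega_T$ are valid.*

**Proof.** Except with negligible probability, $\mathcal G$ holds and every $X_g$ lies in $K$. Fix $g$. For $q=q_{\pi_t,g}$, write
$$\frac{q(X_g)}{\bar q}=D_tD'_t,\qquad D_t=\frac{q(X_g)}{\int q\,d\gamma_w},\qquad D_t'=\frac{\int q\,d\gamma_w}{\bar q}.$$
If $X_g\in K$, the label can fail only because the draw falls in $\phi_{\rm rem}$, or $D'_t>e^{B/4}$, or $D_t>e^{B/4}$.

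At a fixed time, the first event has $\mathbb P_0$-probability at most $e^{-B/2}$. The second has $\mathbb P_0$-probability at most $e^{-B/4}$, because $\mathbb E_0D'_t=1$. For $v\in\mathcal G$, the likelihood ratio of $X$ has second moment at most $e^{kn}$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies $\mathbb P(\mathcal E\cap\mathcal G)\le(e^{kn}\mathbb P_0(\mathcal E))^{1/2}$. Since $B=\beta^5n^p/2$ and $T\le e^{cn}n^p$, these two events are negligible even after a union bound over $t$.

It remains to bound $D_t$, which equals $\mathbb P(\pi_t\mid X_g,v)/\mathbb P(\pi_t\mid v)$. Given $(\pi_T,v)$, the $Y_i$ are independent. Given $v$ alone, $X_g$ and each $Y_i$ have the same entropy. The Shannon–Stam inequality therefore gives
$$\mathbb E\log D_T=I(X_g;\pi_T\mid v)\le\frac1M\sum_{i\in g}I(Y_i;\pi_T\mid v)\le\frac TM\le ckn^p .$$
The second inequality uses the independence of the $Y_i$ given $v$.

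Given $(X_g,v)$, the likelihood ratio $1/D_t$ is a nonnegative supermartingale started at $1$. In particular, the negative part of $\log D_T$ has mean at most $1$. Markov's inequality gives $\mathbb P[D_T>e^{B/8}]\le8(ckn^p+1)/B$. Stopping at the first time when $D_t>e^{B/4}$ gives
$$\mathbb P\big[\max_tD_t>e^{B/4},\ D_T\le e^{B/8}\big]\le e^{-B/8}.$$
For small $c$, the sum of all these probabilities over the $k$ groups is at most $1/8$. $\square$

### B.4 Progress Cannot Jump

**Lemma B.5.** *Fix $t$ and $g$. The following event has negligible $\mathbb P$-probability: $\mathcal G$ holds, $\omega_t$ is valid, $h_g>k\kappa$, and $h_{g'}\le\kappa$ for all $g'\ne g$.*

**Proof.** On this event, (4) gives $\ell\le e^{\lambda n(k\kappa+h_g)}$. For a valid state and any $u\ge k\kappa$,
$$\mathbb P_0[h_g>u,\ \mathcal G\mid\omega_t]\le e^{-un/C_1}\le e^{-3\lambda un}.$$
For $u\le C_1$ this is Lemma B.3 with $s^2=u/C_1\ge\beta^2$. For $u>C_1$ the event is empty, because $m_g\in K$. Integrating this tail bounds the probability in the lemma by
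$$e^{\lambda nk\kappa}\cdot2e^{-2\lambda nk\kappa}=2e^{-\lambda nk\kappa}.\qquad\square$$

### B.5 The Barrier

**Lemma B.6.** *Fix $t$. Let $\mathcal E$ be the event that $\mathcal G$ holds, $\omega_t$ is valid, and $\kappa<\max_gh_g\le k\kappa$. Then $\mathbb P(\mathcal E)$ is negligible.*

**Proof.** On $\mathcal E$, (4) gives $\ell\le e^{\tau^2n/2}$. So we may remove from $\mathcal E$ any event that is determined by $(\omega_t,v)$ and has $\mathbb P_0$-probability at most $Ce^{-\tau^2n}$.

Let $V_j=\sum_gU_{g,j}$. Write $v_j=a_j+b_j$ with $a_j\in V_j$ and $b_j\perp V_j$, and put $|a|=\max_j\|a_j\|$. Under $\mathbb P_0$, given the state, these $2p$ vectors are independent Gaussians with covariance $I/n$ on their subspaces. By (R1) and Gaussian concentration,
$$\mathbb P_0\big[|a|>\sqrt k\beta+s\mid\omega_t\big]\le pe^{-s^2n/2}. \tag{5}$$

For a fixed state and fixed $a$, define
$$\Phi_g(b)=\frac{m_g(a+b)-m_g(b)}{\sqrt n},\qquad\Phi=\sum_g\Phi_g .$$
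Thus $h_g=m_g(b)/\sqrt n+\Phi_g(b)$. The function $\Phi$ is affine in each $b_j$, so we can write
$$\Phi(b)=\Phi(0)+\sum_j\langle\xi_j(b),b_j\rangle,$$
where $\xi_j(b)\in V_j^\perp$ depends only on $b_1,\dots,b_{j-1}$. Let $s_j^2=\mathbb E_b\|\xi_j(b)\|^2$.

**Removing unlikely events.** We claim that we may assume the following on $\mathcal E$, for all $g$ and $j$.

- (i) $|a|\le3\tau$. Consequently $|\Phi_g(0)|\le C_0|a|^p\le C\tau^3$, because $p\ge3$.
- (ii) $|m_g(b)|\le C\tau^3\sqrt n$.
- (iii) $\Phi_g(b)\le\Phi_g(0)+C|a|\tau$ and $\|\xi_j(b)\|\le s_j+C\tau^2$.
- (iv) $\big\|\sum_gm_g\times_ju_g\big\|\le(1+\beta)n^{(p-1)/2}\big(\sum_g\|u_g\|^2\big)^{1/2}$ for all $u_1,\dots,u_k\in\mathbb R^n$.

Item (i) follows from (5). Item (ii) is Lemma B.3 with $U'=(V_1,\dots,V_p)$ and $s=\tau$.

For (iii), note that every term of $\Phi_g$ contains some $a_j$, and $m_g\in K$. So under (i), the maps $\Phi_g$ and $\xi_j$ are $C|a|$-Lipschitz on $\{\max_j\|b_j\|\le2\}$. Let $\bar b_j$ be the nearest point to $b_j$ in the ball of radius $2$. On $\mathcal G$ we have $\bar b=b$. The $\bar b_j$ are independent and centered, and the covariance of $\bar b_j$ is that of $b_j$ times a factor at most $1$. Hence
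$$\mathbb E_b\Phi_g(\bar b)=\Phi_g(0),\qquad\mathbb E_b\|\xi_j(\bar b)\|^2\le s_j^2 .$$
Gaussian concentration for $\Phi_g(\bar b)$ and $\|\xi_j(\bar b)\|$ now gives (iii).

For (iv), let $S(X)$ be the operator norm of the map $(u_g)_g\mapsto\sum_gX_g\times_ju_g$. Under $\mathbb P_0$, this is the norm of a standard Gaussian $n^{p-1}\times kn$ matrix. So $\mathbb E_0S\le n^{(p-1)/2}+\sqrt{kn}$ and $\mathbb E_0e^{\sqrt n(S-\mathbb E_0S)}\le e^{n/2}$. On valid states, $m_g=\mathbb E_0[X_g\mid\omega_t]$. By the inequalities of Jensen and Markov, the valid states with $S(m_1,\dots,m_k)>\mathbb E_0S+2\sqrt n$ have total $\mathbb P_0$-probability at most $e^{-n}$. Since $p\ge3$, we have $\sqrt{kn}+2\sqrt n\le\beta n^{(p-1)/2}$ for large $n$. This gives (iv).

**The component $a$ is not too short.** By (i)–(iii), $\kappa<\max_gh_g\le C\tau^3+C|a|\tau$. Since $\kappa=\tau^2/(4k^2)$, for small $\tau$ we obtain
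$$|a|>\tau/C'\quad\text{on }\mathcal E. \tag{6}$$

**Bounding the variance of $\Phi$.** Fix a state satisfying (iv) and a value of $a$ satisfying (i). Let $u_{g,j}$ be the projection of $v_j$ onto $U_{g,j}$. It is also the projection of $a_j$, so it does not depend on $b$. Put $\sigma_j^2=\sum_g\|u_{g,j}\|^2$ and $\sigma^2=\sum_j\sigma_j^2\le C\tau^2$.

For $\emptyset\ne J\subsetneq[p]$, let $A_J$ be the tensor obtained from $\sum_gm_g$ by inserting $a_j$ in each position $j\in J$ and restricting each other position $l$ to $V_l^\perp$. Then $\Phi(b)-\Phi(0)=n^{-1/2}\sum_JA_J(b_{J^c})$. These terms are uncorrelated, and so are the terms $\langle\xi_j,b_j\rangle$. Thus
$$\sum_js_j^2=n\operatorname{Var}_b\Phi=\sum_Jn^{-|J^c|}\|A_J\|^2 .$$

If $|J|\ge2$, then $\|A_J\|_{\rm inj}\le C\tau^2\sqrt n$. By (2), the corresponding term is at most $C\tau^4$.

If $J=\{j\}$, split $a_j=u_{g,j}+(a_j-u_{g,j})$ in the summand of group $g$. The first parts are bounded together by (iv). In each second part, $a_j-u_{g,j}\perp U_{g,j}$ and $V_l^\perp\subseteq U_{g,l}^\perp$. So there we may replace $m_g$ by $Q_gm_g$ and apply (R2). This gives
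$$n^{-(p-1)/2}\|A_{\{j\}}\|\le(1+\beta)\sigma_j+2k\beta|a| .$$
Altogether,
$$\sum_js_j^2\le\sigma^2+C\tau^4. \tag{7}$$

**Cancellation.** On $\mathcal E$,
$$\|w\|^2-\|Q_gw\|^2=\prod_j\|v_j\|^2-\prod_j\big(\|v_j\|^2-\|u_{g,j}\|^2\big)\ge\sum_j\|u_{g,j}\|^2-C\tau^4 .$$
Substituting this, (i) and (ii) into (3) gives
$$\frac1n\log\ell\le\lambda\sum_j\langle\xi_j(b),b_j\rangle-\frac{\lambda^2\sigma^2}2+C\tau^3 .$$
Bound $\mathbf 1_{\mathcal E}$ by $\prod_j\mathbf 1\{\|\xi_j\|\le s_j+C\tau^2\}$, and integrate over $b_p,b_{p-1},\dots,b_1$ in this order. The integral over $b_j$ contributes $e^{\lambda^2n\|\xi_j\|^2/2}$, which the $j$-th indicator bounds. By (7),
$$\mathbb E_b[\ell\,\mathbf 1_{\mathcal E}]\le\exp\Big(\frac{\lambda^2n}2\Big(\sum_j(s_j+C\tau^2)^2-\sigma^2\Big)+C\tau^3n\Big)\le e^{C\tau^3n}.$$

Finally, we average over $a$ and the state. By (6), and by (5) with $s=\tau/(2C')$,
$$\mathbb P(\mathcal E)=\mathbb E_0[\ell\,\mathbf 1_{\mathcal E}]\le p\exp\Big(C\tau^3n-\frac{\tau^2n}{8C'^2}\Big).$$
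This is negligible when $\tau$ is small. $\square$

### B.6 Proof of Theorem 3.1

There are $T\le e^{cn}n^p$ steps. For small $c$, a union bound shows that the following holds with probability at least $13/16$: the conclusion of Lemma B.4 is true, and none of the events in Lemmas B.5 and B.6 occurs at any time.

In this case $\max_gh_g\le\kappa$ at all times, by induction. At time $0$ every $h_g$ is zero. A step changes the label of only one group. Its new progress is at most $k\kappa$ by Lemma B.5, and hence at most $\kappa$ by Lemma B.6.

So at time $T$, (4) gives $\ell\le e^{\tau^2n/2}$. The output is a function of $\omega_T$, and under $\mathbb P_0$ it is independent of $v$. Since $\tau\le\alpha/2$,
$$\mathbb P\big[\max_j|\langle z_j,v_j\rangle|>\alpha\big]\le\frac3{16}+e^{\tau^2n/2}\cdot2pe^{-\alpha^2n/2}\le\frac14 .\qquad\square$$

## Appendix C. From Local Optimality to the Spike

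In this appendix, all constants, including those in $O(\cdot)$, depend only on $p$ unless stated otherwise. Let $n=\lfloor d/p\rfloor$. Our functions ignore the last $d-pn$ coordinates, so we write $x=(x_1,\dots,x_p)\in(\mathbb R^n)^p$.

### C.1 The Local Functions

Let $\psi(x)=\psi_0(\|x\|)$. Here $\psi_0$ is convex, smooth on $(0,\infty)$, equal to $t^{p+1}$ on $[0,1]$, and affine on $[2,\infty)$. Let $\chi$ be a smooth radial cutoff that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$.

A directional derivative of a radial function is determined by its restriction to a plane. So the derivative bounds for $\psi$ and $\chi$ do not depend on the dimension. Hence there is a constant $c_0\le1/125$ such that
$$x\mapsto c_0\big(\psi(x)+\chi(x)A(x_1,\dots,x_p)\big)$$
satisfies Assumption A$_p$ whenever $\|A\|_{\rm inj}\le C_0$.

The instance has two parameters: a scale $r$ that is at most a small constant, and $\alpha\in(0,1]$. Put
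$$\Lambda=C_0/\alpha,\qquad N=\min\{W,\lfloor\Lambda^2/(4r^2)\rfloor\}.$$
If $W\ge C_p\Lambda^2$, then also $N\ge C_p\Lambda^2$, because $r$ is small. Player $i$ of Theorem 3.1 simulates $\lfloor W/N\rfloor$ workers, each with the tensor
$$A=\zeta\,\frac{Y_i}{\sqrt n},\qquad\zeta=\frac{W}{N\lfloor W/N\rfloor}\cdot\frac{r\sqrt N}\Lambda\le1 .$$
The remaining workers use $A=0$. So does any player whose tensor violates the norm bound.

Suppose that $N\le e^{cn}$, with $c$ from Theorem 3.1. With probability $1-e^{-\Omega(n)}$, no player violates the norm bound, every $\|v_j\|$ lies in $[\frac12,2]$, and
$$f=c_0\big(\psi+r\chi\cdot(w+Z)\big),\qquad Z=\frac{\sum_iG_i}{\Lambda\sqrt{Nn}},\qquad\|Z\|_{\rm inj}\le\alpha .$$
Given an output $x$, apply Theorem 3.1 to $z_j=x_j/\max\{\|x\|,r\}$. If the protocol uses at most $cNn^p$ bits, then with probability greater than $2/3$ all the properties above hold and
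$$|\langle x_j,v_j\rangle|\le\alpha\max\{\|x\|,r\}\quad\text{for all }j. \tag{8}$$
It remains to show that a point satisfying (8) is not a correct output. There are two cases.

**Far from the origin.** The radial derivative of $\psi$ is at least $\min\{\|x\|,1\}^p$. That of $r\chi\cdot(w+Z)$ is $O(r\min\{\|x\|,1\}^{p-1})$. So there is a constant $L_0\ge1$ such that, for $r\le1/(L_0+1)$,
$$\text{the radial derivative of $f$ is at least }c_0r^p\text{ wherever }\|x\|\ge L_0r. \tag{9}$$

**Near the origin.** For $\|y\|\le L_0+1$ we have $f(ry)=c_0r^{p+1}F(y)$, where
$$F(y)=\|y\|^{p+1}+\prod_j\langle v_j,y_j\rangle+Z(y_1,\dots,y_p).$$
On this ball, the last term and its derivatives are $O(\alpha)$. If $x=ry$ satisfies (8), then $\langle v_j,y_j\rangle=O(\alpha)$ for all $j$. The escape direction will be the unit vector
$$u=\frac1{\sqrt p}\Big(-\frac{v_1}{\|v_1\|},\frac{v_2}{\|v_2\|},\dots,\frac{v_p}{\|v_p\|}\Big).$$

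### C.2 Proof of Theorem 3.4

Take $r=C_2R\delta$ for a large constant $C_2$, and put $t=\delta/(2r)=1/(2C_2R)$. Let $\alpha$ be a small constant times $t^p$. Suppose that $x$ satisfies (8).

If $\|x\|\ge(L_0+1)r$, move a distance $\delta$ toward the origin. By (9), this lowers $f$ by at least $c_0r^p\delta>R\delta^{p+1}$.

Otherwise write $x=ry$. Obtain $y'$ by moving $y$ a distance $\min\{t,\|y\|\}$ toward the origin and then adding $tu$. We have $\|ry'-x\|\le\delta$ and $\|y'\|\le\max\{\|y\|,t\}$. The product term of $F$ is $O(\alpha)$ at $y$, and at most $-(t/(2\sqrt p))^p+O(\alpha)$ at $y'$. Hence
$$F(y)-F(y')\ge\Big(\frac t{2\sqrt p}\Big)^p-t^{p+1}-O(\alpha)\ge\frac12\Big(\frac t{2\sqrt p}\Big)^p .$$
So $f$ decreases by at least $\frac12c_0(4\sqrt p)^{-p}\,r\delta^p$. This exceeds $R\delta^{p+1}$ when $C_2$ is large.

In both cases $x$ is not a $(\delta,R\delta^{p+1})$-local minimum. Since $\Lambda=\Theta(R^p)$, the hypotheses of the theorem ensure that $W\ge C_p\Lambda^2$, that $r$ is small, and that $N\le e^{cn}$. A correct protocol therefore needs more than $cNn^p=\Omega_{p,R}(\min\{W,\delta^{-2}\}d^p)$ bits. $\square$

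### C.3 Proof of Theorem 3.3

Take $p=3$ and $r=C_2\varepsilon^{1/3}$ with $C_2=400/c_0$. Let $\alpha$ be a sufficiently small constant. Suppose that an $\varepsilon$-TOSP $x$ satisfies (8).

Since $c_0r^3>\varepsilon$, (9) shows that $x=ry$ with $\|y\|<L_0$. At this point $\nabla F(y)=4\|y\|^2y+O(\alpha)$, and the gradient condition says that $\|\nabla F(y)\|\le1/(c_0C_2^3)$. So $\|y\|\le c_0^{-1/3}/C_2$.

Since $\langle y,u\rangle=O(\alpha)$ and $c_0^{1/3}\le1/5$,
$$u^\top\nabla^2f(x)u=c_0r^2\big(4\|y\|^2+O(\alpha)\big)\le\big(\tfrac45+O(\alpha)\big)\varepsilon^{2/3}\le\varepsilon^{2/3}.$$
On the other hand,
$$|\nabla^3f(x)(u,u,u)|=c_0r\Big(\frac6{3^{3/2}}\prod_j\|v_j\|+O(\alpha)\Big)\ge\frac{c_0r}8=50\varepsilon^{1/3}.$$
This contradicts Definition 2.1.

Here $\Lambda$ is an absolute constant, so the hypotheses of the theorem give the conditions of Section C.1. A correct protocol therefore needs more than $cNn^3=\Omega(\min\{W,\varepsilon^{-2/3}\}d^3)$ bits. $\square$
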